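# Near-Linear-Time Computation of k-Optimal Vertex Covers in Graphs of Bounded Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A vertex cover is *k-optimal* if no smaller vertex cover differs from it in at most $k$ vertices. Katzmann and Komusiewicz (2017) compute such a cover in $O(2^k(\Delta-1)^{k/2}\cdot k\cdot n^2)$ time on $n$-vertex graphs of maximum degree $\Delta$. We make this bound near-linear in $n$ and, at the same time, replace the maximum degree by the degeneracy. For odd $k\ge3$ and $d\ge2$, we turn any vertex cover of a $d$-degenerate graph into a $k$-optimal one of no larger size in $O(2^k d^{k/2+6}\cdot n\log^6 n)$ deterministic time. The algorithm may perform swaps of more than $k$ vertices. This lets it avoid testing whether the input cover is $k$-optimal, which is W[1]-hard already for $d=2$. For fixed $k$ and $d$, the same method maintains a $k$-optimal cover under edge updates in polylogarithmic amortized time. Finally, we give a randomized algorithm that finds a single improvement in linear time for fixed $k$ and $d$.

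## Introduction

A vertex cover of a graph is a vertex set that meets every edge. Finding a smallest one is NP-hard (Karp 1972), and a standard substitute is a cover that cannot be improved by a small change. A vertex cover $C$ is *$k$-optimal* if there is no smaller vertex cover $C'$ whose symmetric difference $C\oplus C'$ with $C$, the *swap*, has size at most $k$. We study the cost of reaching such a cover.

> $k$-OPTIMAL VERTEX COVER
>
> **Input:** A graph $G=(V,E)$, a vertex cover $C$ of $G$, and an integer $k$.
>
> **Task:** Compute a $k$-optimal vertex cover $C^*$ such that $C^*=C$ or $|C^*|<|C|$.

Katzmann and Komusiewicz (2017, Theorem 5) prove two bounds for graphs of maximum degree $\Delta$. In $O(2^k(\Delta-1)^{k/2}kn)$ time, one can either establish that $C$ is $k$-optimal or compute a cover of size $|C|-1$. Repeating this step yields a $k$-optimal cover in $O(2^k(\Delta-1)^{k/2}kn^2)$ time. Komusiewicz and Morawietz (2022) extend the single step to other parameters, including treewidth, modular-width, and the $h$-index. For the $h$-index, their bound is $k!\,(h-1)^k k^{O(1)}$ times the input size. Iterating these algorithms again gives quadratic bounds.

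The degeneracy $d$ is at most each of the maximum degree, the $h$-index, and the treewidth. It is at most five on planar graphs, where the other three parameters are unbounded. However, deciding whether an improving swap of size at most $k$ exists is W[1]-hard on 3-degenerate graphs (Fellows et al. 2012) and even on 2-degenerate graphs (Gaspers et al. 2012).

Gaspers et al. bypass this hardness on a subclass of the degenerate graphs by *permissive* search, which may return an improvement of any size. They cover all relevant small independent sets by a few large ones and solve a bipartite matching problem for each large set. With the covering families of Lokshtanov et al. (2020), their argument extends directly to all $d$-degenerate graphs. We regard this combination, and hence fixed-parameter tractability for $k+d$, as our starting point. It recomputes matchings after each of up to $n$ improvements, so its time bound is at least quadratic.

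When $\Delta$ is bounded, one can save a factor of $n$ by re-examining only the surroundings of the last swap. In a degenerate graph this fails: a vertex with $\Omega(n)$ neighbors may enter and leave the cover many times. We show that the *entire* search can nevertheless be completed in near-linear time. For odd $k\ge3$, $d\ge2$, and $d$-degenerate graphs, we obtain the following.

- $k$-OPTIMAL VERTEX COVER can be solved deterministically in $O(2^kd^{k/2+6}\,n\log^6n)$ time, and with error probability at most $1/n$ in $O(2^kd^{(k+3)/2}\,n\log^4n)$ time (Theorem 7).
- If an initially edgeless graph stays $d$-degenerate during $s$ edge insertions and deletions, then a $k$-optimal cover can be maintained deterministically in $2^{O(k)}d^{k/2+7}(n+s)\log^7n$ total time (Theorem 8).
- A single permissive step can be performed with one-sided error at most $1/2$ in $O(2^kd^{(k-1)/2}\,n)$ time (Theorem 10).

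For $\Delta\ge3$, the first and third results also hold with $d=\lceil\Delta/2\rceil\le\Delta-1$. Unlike the algorithm of Katzmann and Komusiewicz, ours do not confine each improvement to $k$ vertices.

We keep a certificate of $k$-optimality in the form of a load assignment. Balancing duplicated items locally and extracting dense sets from the loads is a technique from dynamic densest subgraph algorithms (Sawlani and Wang 2020; Bera et al. 2022). We cannot afford to keep the assignment balanced, because one swap may change the options of almost every vertex. Instead, we repair it only when a load overflows, and show that each repair pays for itself by balancing the loads or by shrinking the cover.

Informing only the out-neighbors of a changed vertex is also a known device (Eppstein 2009). In the dynamic setting, the case $k=1$ amounts to maintaining a maximal independent set, which Onak et al. (2018) do in polylogarithmic amortized time for bounded degeneracy. Gao, Li, and Miao (2022) consider larger swaps, with bookkeeping costs that depend on the vertex degrees.

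**Preliminaries.** Graphs are simple and have $n\ge2$ vertices and $m$ edges. We write $N[v]$ for the closed neighborhood of $v$. A *$d$-orientation* directs the edges so that every vertex $v$ has a set $N^+(v)$ of at most $d$ out-neighbors. In linear time one can compute a $d$-orientation of a $d$-degenerate graph (Matula and Beck 1983) and, using Euler tours, a $\lceil\Delta/2\rceil$-orientation of any graph.

Throughout, $k\ge3$ is odd, $t:=(k+1)/2$, and $d\ge2$. We may assume $t,d\le n$. We set
$$p:=\frac1{d+1},\qquad \lambda:=\frac1{p(1-p)^d}=d\Big(1+\frac1d\Big)^{d+1}\le\frac{27}{8}\,d .$$
We use a word RAM on which uniform random integers can be drawn in constant time. All hidden constants are absolute. We absorb factors $2^{o(t)}$ by slightly increasing the base of an exponential in $t$.

## On the Structure of Improving Sets

Following Katzmann and Komusiewicz, we call the vertices of the current cover $C$ *black* and all others *white*. Let $\Gamma(v):=N[v]\setminus C$ and $\Gamma(B):=\bigcup_{v\in B}\Gamma(v)$. The *gain* of an independent set $B$ is $|B|-|\Gamma(B)|$, and $B$ is *improving* if its gain is positive. To *apply* $B$ is to replace $C$ by $(C\cup\Gamma(B))\setminus B$. The white vertices outside $\Gamma(B)$ are neither in $B$ nor adjacent to it, which gives the following.

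**Observation 1.** *Applying an independent set $B$ of gain $g$ yields a vertex cover of size $|C|-g$ and recolors at most $|B|+|\Gamma(B)|$ vertices.*

An improving set $B\subseteq C$ is *critical* if $|B|\le t$ and every nonempty $W\subseteq\Gamma(B)$ has more than $|W|$ neighbors in $B$. The next lemma adds a standard property of minimal Hall violators to Lemma 6 of Gaspers et al. (2012).

**Lemma 1.** *If $C$ is not $k$-optimal, then there is a critical set.*

*Proof.* Let $C'$ be a smaller cover with $|C\oplus C'|\le k$. Then $|C'\setminus C|\le t-1$. The set $C\setminus C'$ is independent and $\Gamma(C\setminus C')\subseteq C'\setminus C$, so it is improving. Let $B$ be an inclusion-minimal improving subset of it.

The gain of $B$ is one, since otherwise we could delete a vertex. Thus $|B|=|\Gamma(B)|+1\le t$. Suppose that a nonempty $W\subseteq\Gamma(B)$ has at most $|W|$ neighbors in $B$. Deleting these neighbors removes $W$ from $\Gamma(B)$ and does not decrease the gain. This contradicts minimality. □

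We now describe the certificate. Fix a $d$-orientation and an indexed family $\mathcal F$ of independent sets. The family is *covering* if every independent set of size at most $t$ is contained in one of its members. Let
$$\delta:=\frac1{10t},\qquad J:=\lceil\log_{1+\delta}n\rceil,\qquad K:=2tJ,\qquad T:=K+2J.$$
Then $T=(1+1/t)K=O(t^2\log n)$ and $T-J=(1+5\delta)K$.

A vertex is *active* if it has fewer than $t$ white in-neighbors. For each $I\in\mathcal F$, every active vertex $v\in I$ *owns* $K$ tokens, called *$I$-tokens*. A token owned by $v$ either *waits* or lies on a vertex of $\Gamma(v)$. The *load* $\ell_I(w)$ is the number of $I$-tokens on $w$.

**Lemma 2.** *If $\mathcal F$ is covering, no token waits, and all loads are at most $T$, then $C$ is $k$-optimal.*

*Proof.* Otherwise there is a critical set $B$, and it is contained in some $I\in\mathcal F$. Since $|\Gamma(B)|\le|B|-1<t$, all vertices of $B$ are active. Their $I$-tokens lie on $\Gamma(B)$, so
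$$K|B|\le T(|B|-1)=K(|B|-1)+K\,\frac{|B|-1}{t}<K|B|,$$
a contradiction. □

A recoloring does little damage to this certificate, whatever the degree of the vertex. If the vertex turns black, then it displaces only the tokens lying on it. If it turns white, then it displaces none. In both cases, at most $d$ vertices become active or inactive.

## A Load Balancing Algorithm

Algorithm 1 places the waiting tokens one at a time. When a load exceeds $T$, it calls Algorithm 2 until the overflow disappears.

**Algorithm 1** Token Placement

```
1: procedure SETTLE(G, C, 𝓕)
2:     create all tokens and let them wait
3:     while some token waits do
4:         pick one, say an I-token owned by v
5:         if Γ(v) = ∅ then apply {v}
6:         else
7:             place the token on any r ∈ Γ(v)
8:             while ℓ_I(r) > T do EXPLORE(I, r)
9:     output C
```

**Algorithm 2** Overflow Repair

```
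1: procedure EXPLORE(I, r)
2:     Z ← {r};  B ← ∅
3:     repeat
4:         Y ← Z
5:         for each w ∈ Y not yet scanned in this call do     ▷ scan w
6:             if some I-token on w has an owner b
                  with a vertex u ∈ Γ(b) of load ℓ_I(u) ≤ ℓ_I(w) − 2 then
7:                 move one such token to u
8:             else
9:                 for each owner b of an I-token on w do
10:                    B ← B ∪ {b};  Z ← Z ∪ Γ(b)
11:    until |Z| ≤ (1 + δ)|Y|
12:    if |B| ≥ |Z| + δ|Y| then apply B
```

A set $B$ is applied one vertex at a time. First the vertices of $\Gamma(B)\setminus B$ turn black, and then the black vertices of $B$ turn white. When a vertex turns black, all tokens on it start to wait. After every recoloring, the out-neighbors that have become inactive lose their tokens, and those that have become active receive new, waiting tokens. Hence the token rules hold at all times.

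All loads are at most $T$, except that $\ell_I(r)$ may equal $T+1$ during Line 8 of SETTLE. Indeed, a move leaves its target with load at most $T$, and applying a set increases no load.

Each vertex stores a doubly linked list of its white in-neighbors. A recoloring updates these lists in $O(d)$ time. For an active vertex $v$, we can then list $\Gamma(v)$ in $O(d+t)$ time by reading this list and inspecting $v$ and $N^+(v)$. We also keep doubly linked lists, with counters, of the waiting tokens, of the tokens of each owner, and of the $I$-tokens on $w$ for each pair $(I,w)$.

A call to EXPLORE need not remove the overflow. The key fact is that it always makes progress in proportion to its cost.

**Lemma 3.** *Consider a call to* EXPLORE *that scans $y$ vertices.*

1. *The call makes at least $\delta y$ moves or applies a set.*
2. *If it applies a set, then this set is independent, has gain $g\ge\delta y$, and recolors $O(tg)$ vertices.*
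3. *Apart from the recolorings, the call takes $O(yT(d+t))$ time.*

*Proof.* When the repeat-loop ends, $|Y|=y$ and $|Z|\le(1+\delta)y$. In pass $i$ of the loop we have $n\ge|Y|\ge(1+\delta)^{i-1}$, so there are at most $J+1$ passes.

We claim that a vertex scanned in pass $i$ has load at least $T+2-i$ when its scan begins. For $i=1$ this holds because $\ell_I(r)=T+1$. A vertex $u$ scanned in pass $i+1$ entered $Z$ during the scan of some $w$ in pass $i$. The test in Line 6 failed for $w$, so at that moment $\ell_I(u)\ge\ell_I(w)-1\ge T+1-i$. No token leaves $u$ before $u$ is scanned, which proves the claim. In particular, every scan begins with load at least $T-J=(1+5\delta)K$.

Suppose that the call makes fewer than $\delta y$ moves. Then more than $(1-\delta)y$ scans reach Line 9. The tokens seen in such a scan stay on their vertex until the loop ends, so different such scans see different tokens. All these tokens have owners in $B$, and each owner has $K$ of the $I$-tokens. Therefore
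$$|B|\ge(1-\delta)(1+5\delta)\,y\ge(1+2\delta)\,y\ge|Z|+\delta y,$$
and $B$ is applied. This proves the first statement.

For the second, note that $B\subseteq I$ is independent and $\Gamma(B)\subseteq Z$. The test in Line 12 thus ensures $g\ge\delta y$. By Observation 1, the number of recolored vertices is at most
$$g+2|\Gamma(B)|\le g+4y\le(40t+1)g.$$

Finally, a scan inspects at most $T+1$ tokens. Each has an active owner and so costs $O(d+t)$ time. The sets $B$ and $Z$ are kept as lists with membership flags, and $Y$ is a prefix of $Z$. This proves the third statement. □

We next add up the costs of the whole run.

**Lemma 4.** *Let $\mathcal F$ have $M$ members, let every vertex lie in at most $\mu\ge1$ of them, and put $\Lambda:=M+d\mu$. Then* SETTLE *runs in $O(\Lambda\,t^9d\,n\log^3n)$ time and outputs the input cover or a smaller cover. If $\mathcal F$ is covering, then the output is $k$-optimal.*

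*Proof.* Initialization takes $O(\Lambda Tn)$ time. We bound four quantities in turn.

*Recolorings.* Every applied set is improving, so the gains sum to at most $n$. Line 5 of SETTLE has gain one and recolors one vertex. Together with Lemma 3, this gives $O(tn)$ recolorings.

*Placements.* A recoloring displaces at most $M(T+1)$ tokens and creates or deletes at most $d\mu K$ tokens. It takes $O(\Lambda T)$ time. Initially, at most $\mu Kn$ tokens wait. Hence Line 7 of SETTLE is executed $P=O(\Lambda Ttn)$ times.

*Moves.* Consider the nonnegative potential
$$\Phi:=\sum_{I\in\mathcal F}\sum_{w\in V}\binom{\ell_I(w)}2,$$
which is initially zero. A placement raises $\Phi$ by at most $T$. A move from load $a$ to load $a'\le a-2$ changes it by $a'-(a-1)\le-1$. Displacing or deleting a token does not raise it. Thus there are at most $TP$ moves.

*Scans.* By Lemma 3, a call with $y$ scans makes at least $\delta y$ moves or gains at least $\delta y$. The total number of scans is therefore at most $(TP+n)/\delta=O(\Lambda T^2t^2n)$.

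Every call to EXPLORE performs a scan, and every iteration of the outer loop places a token or gains one. So the algorithm terminates. The scans dominate the running time, which is
$$O(\Lambda T^3t^2(d+t)n)=O(\Lambda t^9dn\log^3n).$$
At termination no token waits and all loads are at most $T$, so Lemma 2 applies if $\mathcal F$ is covering. □

## Covering Families

It remains to supply $\mathcal F$. As in Lokshtanov et al. (2020), we associate with $X\subseteq V$ the set
$$I(X):=\{v\in X\mid N^+(v)\cap X=\emptyset\}.$$
It is independent, because the tail of an arc inside $X$ is not in $I(X)$. If $B$ is independent and $|B|\le t$, then $N^+(B)$ is disjoint from $B$ and has at most $td$ elements. Moreover, $B\subseteq I(X)$ whenever $X$ contains $B$ and avoids $N^+(B)$. We first adapt their random construction so that $\mu$ is small.

**Lemma 5.** *In $O(\lambda^tt\,n\log n)$ time, one can draw a family of independent sets with $\Lambda=O(\lambda^tt\log n)$ that is covering with probability at least $1-1/n$.*

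*Proof.* Draw $R:=\lceil p\lambda^t(t+1)\ln n\rceil$ independent uniform maps $f\colon V\to\{0,\dots,d\}$. Take the sets $I(f^{-1}(i))$ for all $f$ and $i$. This costs $O(Rdn)$ time, and we have $M=(d+1)R$ and $\mu\le R$.

Fix a nonempty independent set $B$ of size at most $t$. For given $f$ and $i$, it lies in $I(f^{-1}(i))$ with probability at least $p^t(1-p)^{td}=\lambda^{-t}$. For different $i$, these events are disjoint. Hence all members miss $B$ with probability at most $(1-\lambda^{-t}/p)^R\le n^{-t-1}$. There are at most $n^t$ choices of $B$. □

For the deterministic construction, call a family of subsets of $V$ *$(a,b)$-separating* if, for all disjoint $B,U\subseteq V$ with $|B|\le a$ and $|U|\le b$, some member contains $B$ and avoids $U$. If $\mathcal X$ is $(t,td)$-separating, then the sets $I(X)$ with $X\in\mathcal X$ form a covering family.

**Fact 1** (Fomin et al. 2016; see Lokshtanov et al. 2020, Proposition 3.1 of the arXiv version). *For $a+b=O(n)$, an $(a,b)$-separating family of size $\binom{a+b}{a}2^{o(a+b)}\log n$ can be computed in $\binom{a+b}{a}2^{o(a+b)}n\log n$ time.*

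The cited statement concerns sets of sizes exactly $a$ and $b$. Adding $a+b$ dummy elements gives the form above.

For large $d$, the overhead $2^{o(td)}$ is too high. Bshouty and Gabizon (2017) construct families of almost optimal size for all $a$ and $b$. Since we want an explicit additive constant in the exponent of $d$, we give a direct reduction to Fact 1. It uses hashing and splitting in the manner of Naor, Schulman, and Srinivasan (1995).

**Lemma 6.** *A $(t,td)$-separating family of size $O((3.5d)^td^3\log^3n)$ can be computed deterministically in $O((3.5d)^td^3n\log^6n)$ time.*

*Proof.* The quantity $\gamma:=(1-1/L)^{-1}L^{4/L}(eL^2)^{3/L}$ tends to one as $L$ grows. Fix an integer constant $L\ge3$ with $\gamma e(1+13/L)\le3$. If $d\le L^3$, then Fact 1 suffices, because $\binom{t+td}{t}\le\lambda^t$. So let $d>L^3$, and choose powers of two $q$ and $\rho$ with
$$d/(2L)<q\le d/L,\qquad Lt\le\rho<2Lt.$$
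We work in a grid with $\rho$ columns, whose rows are indexed by the field $\mathbb F_q$.

*Hash functions.* Encode the cells by $\log_2(\rho q)$ bits, the first $\log_2\rho$ of which name the column. Let $\mathbb F'$ be the smallest field of characteristic two with at least $\rho q\lceil\log_2n\rceil$ elements. Assign to the vertices distinct polynomials $P_v$ with coefficients in $\{0,1\}$ and degree less than $\lceil\log_2n\rceil$. For $\alpha,\beta\in\mathbb F'$, let $h(v)$ be the cell given by the first $\log_2(\rho q)$ coordinates of $\beta P_v(\alpha)$ over $\mathbb F_2$. This defines $O((tq\log n)^2)$ functions $h$.

For $u\ne v$ and random $\alpha$, we have $P_u(\alpha)=P_v(\alpha)$ with probability at most $1/(\rho q)$. Otherwise, $\beta(P_u(\alpha)-P_v(\alpha))$ is uniform for random $\beta$. Thus $u$ and $v$ share a column with probability at most $2/\rho$, and a cell with probability at most $2/(\rho q)$.

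*Patterns.* Split the columns into $z:=\lceil\rho/q\rceil\le4t/L+1$ blocks of at most $q$ columns. Within each block, label the columns by distinct elements of $\mathbb F_q$. A *pattern* is specified by

- integers $s_0,\dots,s_z\ge0$ with sum at most $t$ and $s_0\le3t/L$;
- an element $c\in\mathbb F_q$;
- for each block $i\in\{1,\dots,z\}$, a polynomial of degree at most $s_i$ whose coefficient of $x^{s_i}$ is $c$; and
- a set of $s_0$ extra cells.

The pattern consists of the extra cells and of the graph of each polynomial over its block.

There are $\binom{t+z+1}{t}\le(1-1/L)^{-t}L^{z+1}$ choices of the integers. For each, there are at most $q^{t+1}\rho^{s_0}/s_0!$ choices of the other data. As $(e\rho/x)^x$ increases on $(0,\rho]$, we have $\rho^{s_0}/s_0!\le(eL^2)^{3t/L}$. Hence there are at most $L^2\gamma^tq^{t+1}$ patterns.

*The family.* Let $b:=\lfloor td/q\rfloor+12t=O(t)$. By Fact 1, we can compute a $(t,b)$-separating family $\mathcal S$ of size at most $(e(d/q+13))^t2^{o(t)}\log n$. We output all sets $h^{-1}(\Pi)\cap S$, where $h$ is a hash function, $\Pi$ is a pattern, and $S\in\mathcal S$. Their number is at most
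$$2^{o(t)}\big(\gamma e(d+13q)\big)^tq^3\log^3n\le2^{o(t)}(3d)^td^3\log^3n.$$
With schoolbook field arithmetic, each set can be written down in $t^{O(1)}n\log^3n$ time. The total also pays for constructing the fields by exhaustive search. This gives the claimed bounds.

*Separation.* Let $B$ and $U$ be disjoint with $|B|\le t$ and $|U|\le td$. For random $h$, the expected number of pairs in $B$ that share a column is at most $t^2/\rho\le t/L$. The expected number of $u\in U$ with $h(u)\in h(B)$ is at most $2t^2d/(\rho q)<4t$. By Markov's inequality, there is an $h$ for which these numbers are at most $3t/L$ and $12t$, respectively.

Select one cell of $h(B)$ in each column occupied by $h(B)$. Take the other cells of $h(B)$, of which there are at most $3t/L$, as extra cells. In block $i$, let $\xi_1,\dots,\xi_{s_i}$ label the occupied columns. Let $Q_i$ be the polynomial of degree less than $s_i$ through the selected cells, with $Q_i=0$ if $s_i=0$. For every $c\in\mathbb F_q$, the extra cells and the polynomials
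$$Q_i(x)+c\prod_{j=1}^{s_i}(x-\xi_j)$$
define a pattern $\Pi_c$.

In the occupied columns, $\Pi_c$ coincides with $h(B)$. A cell in any other column belongs to $\Pi_c$ for exactly one $c$. By averaging, some $h^{-1}(\Pi_c)$ contains $B$ and at most $\lfloor td/q\rfloor+12t=b$ vertices of $U$. A member of $\mathcal S$ contains $B$ and avoids these vertices. □

Our main result follows.

**Theorem 7.** *Let $k\ge3$ be odd, let $d\ge2$, and let $G$ be an $n$-vertex graph that is $d$-degenerate or is given with a $d$-orientation. Then $k$-OPTIMAL VERTEX COVER can be solved on $G$*

1. *deterministically in $O(2^kd^{k/2+6}\cdot n\log^6n)$ time, and*
2. *with probability at least $1-1/n$ in $O(2^kd^{(k+3)/2}\cdot n\log^4n)$ time.*

*In both cases, the output is always the input cover or a smaller vertex cover.*

*Proof.* For the first bound, take the family $\mathcal X$ of Lemma 6 and compute each $I(X)$ in $O(dn)$ time. Since $\Lambda\le(d+1)|\mathcal X|$, Lemma 4 gives the running time
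$$O((3.5d)^td^5t^9n\log^6n)=O(4^td^{t+5}n\log^6n).$$
For the second bound, Lemmas 4 and 5 give
$$O(\lambda^tt^{10}dn\log^4n)=O(4^td^{t+1}n\log^4n).$$
Substituting $t=(k+1)/2$ completes the proof. □

## Edge Updates

The family of Lemma 6 does not depend on the edges, so we can keep it while the graph changes. We use the following result of Brodal and Fagerberg (1999). If an initially edgeless graph always has arboricity at most a given bound $d$, then an $O(d)$-orientation can be maintained deterministically in $O(d+\log n)$ amortized time per edge update. Every $d$-degenerate graph has arboricity at most $d$.

**Theorem 8.** *Let an odd $k\ge3$ and $d\ge2$ be given. Suppose that an initially edgeless $n$-vertex graph undergoes $s$ edge insertions and deletions and remains $d$-degenerate. Then a vertex cover that is $k$-optimal after every update can be maintained deterministically in $2^{O(k)}d^{k/2+7}(n+s)\log^7n$ total time.*

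*Proof.* Maintain a $d'$-orientation with $d'=O(d)$. Use Lemma 6 to compute a $(t,td')$-separating family $\mathcal X$. Let $\mathcal F$ consist of the $M=|\mathcal X|$ sets $I(X)$ for the current orientation, and run SETTLE with $C=\emptyset$.

After an edge update, we translate the net change of the orientation into arc deletions followed by arc insertions. In this order, no out-degree exceeds $d'$. Altogether there are $s'=O(s(d+\log n))$ arc changes. A change of the arc $(v,w)$ is handled as follows.

1. If the arc is to be inserted and both ends are white, recolor $v$ black.
2. Delete all tokens owned by $v$ or $w$.
3. Change the arc, update the list of white in-neighbors of $w$, and recompute which sets $I(X)$ contain $v$.
4. Give $v$ and $w$ the tokens they should now own, and let these tokens wait.

The arc can affect only the memberships of $v$, the activity of $w$, and the sets $\Gamma(v)$ and $\Gamma(w)$. Hence these steps restore the token rules, and $C$ remains a vertex cover. After the last arc change of the update, we resume SETTLE at Line 3. By Lemma 2, it ends with a $k$-optimal cover.

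An arc change causes at most one recoloring and raises $|C|$ by at most one. Apart from that recoloring, it takes $O(M(d'+K))$ time and creates at most $2MK$ tokens. It does not raise $\Phi$. The gains of all applied sets therefore sum to at most $s'$, and the counting in Lemma 4 holds with $\mu=M$ and with $n+s'$ in place of the linear factor $n$. The total time is $O(2^k(d')^{k/2+6}(n+s')\log^6n)$, which is within the claimed bound. □

## A Single Improvement in Linear Time

Theorem 7 also performs a single step: if $C^*=C$, then $C$ is $k$-optimal, and otherwise we have a smaller cover. When only this step is needed, we can remove the logarithmic factors. The idea is to use a number of tokens per vertex that is independent of $n$. This no longer yields a certificate, but it rules out half of the candidates.

**Lemma 9.** *Let $X\subseteq C$ be independent, and suppose that each $v\in X$ comes with the list $\Gamma(v)$, where $1\le|\Gamma(v)|<t$. In $O(1+t^7|X|)$ time, one can find an improving set or correctly conclude that $X$ contains no critical set.*

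*Proof.* Let $K':=8t^2$ and $T':=K'+8t$. Give each $v\in X$ exactly $K'$ tokens, and write $\ell(w)$ for the number of tokens on $w$. A token of $v$ lying on $w$ is *balanced* if $\ell(u)\ge\ell(w)-1$ for all $u\in\Gamma(v)$.

Insert the tokens one at a time. A token of $v$ is discarded if all vertices of $\Gamma(v)$ have load $T'$. Otherwise it is put on a least loaded vertex of $\Gamma(v)$. Then, as long as the vertex that has just received a token carries an unbalanced token, we move that token to a least loaded white neighbor of its owner.

We show by induction that all placed tokens are balanced after each insertion. Let $\ell^0$ denote the loads before the insertion. During the insertion, the loads equal $\ell^0$ except for one additional unit at the current vertex. Every token stays balanced with respect to $\ell^0$. This is clear for the new token. A token moved from $w$ to $u$ satisfies $\ell^0(u)\le\ell^0(w)-1$ and was balanced with respect to $\ell^0$, so $u$ minimizes $\ell^0$ among the white neighbors of its owner. When the process stops, the tokens on the current vertex are balanced by the stopping rule. All other tokens are balanced because the load of their vertex is unchanged and no load is below $\ell^0$.

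Since $\ell^0$ decreases along the moves, an insertion makes at most $T'$ moves, each in $O(T't)$ time. All insertions together thus take $O(t^7|X|)$ time. Loads never exceed $T'$ and do not decrease from one insertion to the next.

For $1\le j\le T'$, define
$$Y_j:=\{w\mid\ell(w)\ge j\},\qquad X_j:=\{v\in X\mid\Gamma(v)\subseteq Y_j\}.$$
If $|X_j|>|Y_j|$ for some $j$, then $X_j$ is improving and we return it. Assume otherwise. By balance, all tokens on $Y_{j+1}$ have owners in $X_j$. For $K'+4t\le j<T'$, this gives
$$|X_{j+1}|\le|Y_{j+1}|\le\frac{K'}{j+1}|X_j|\le\frac{|X_j|}{1+1/(2t)}.$$
Using this inequality $2t$ times shows that $X':=X_{K'+6t}$ has at most $|X|/2$ elements.

We claim that every critical set $B\subseteq X$ is contained in $X'$. Otherwise some vertex of $\Gamma(B)$ has load less than $K'+6t$. As $|\Gamma(B)|<t$, there is an integer $j$ with $K'+6t\le j<K'+7t$ that is not the load of any vertex of $\Gamma(B)$. Let $W\ne\emptyset$ consist of the vertices of $\Gamma(B)$ with load less than $j$.

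No token of a vertex $v\in B$ adjacent to $W$ was discarded. By balance, all tokens of $v$ lie on vertices of $\Gamma(B)$ with load at most $j$, and hence on $W$. Since $B$ is critical, there are at least $|W|+1$ such vertices $v$. Thus
$$K'(|W|+1)\le j|W|\le K'|W|+7t^2,$$
which contradicts $K'=8t^2$.

We may therefore repeat the procedure with $X'$ until the candidate set is empty. The running times form a geometric series. Arrays indexed by $V$ are allocated once for all calls, and we reset only the entries that were used. □

**Theorem 10.** *Let $k\ge3$ be odd, let $d\ge2$, and let $C$ be a vertex cover of $G$ such that $G[C]$ is $d$-degenerate or is given with a $d$-orientation. In $O(2^kd^{(k-1)/2}\cdot n+m)$ time, a randomized algorithm either computes a vertex cover of size $|C|-1$ or reports that $C$ is $k$-optimal. If $C$ is not $k$-optimal, then it computes such a cover with probability at least $1/2$.*

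*Proof.* Compute $\Gamma(v)$ for all $v\in C$. If one of these sets is empty, return $C\setminus\{v\}$. Otherwise let $D:=\{v\in C\mid|\Gamma(v)|<t\}$. This set contains every critical set.

Put $q:=4t^2d$ and draw a uniform map $h\colon D\to\{1,\dots,q\}$. Sort the vertices of $D$ into $q$ buckets by their values, and the arcs of $G[D]$ into $q^2$ buckets by the values of their ends. This takes $O(q^2+n+m)$ time, which is within the bound because $d\le n$ and $t\ge2$.

Now perform $\lceil2\lambda^t\rceil$ trials. A trial draws a set $Q\subseteq\{1,\dots,q\}$ that contains each value independently with probability $p$. This takes $O(1+pq)$ expected time, because the geometrically distributed gaps can be generated in constant expected time (Bringmann and Friedrich 2013). The trial computes $X:=I(h^{-1}(Q))$ from the $|Q|$ vertex buckets and $|Q|^2$ arc buckets selected by $Q$, and runs Lemma 9 on $X$. If an improving set is found, we apply it, add vertices until the cover has size $|C|-1$, and stop.

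Over the choice of $h$ and $Q$, the expectation of $|Q|^2$ is $O(t^4)$. In expectation, the selected buckets hold at most $pn$ vertices and $dn(p^2+p/q)=O(n/d)$ arcs. Hence all trials together take expected time
$$O(\lambda^tt^7n/d)=O(4^td^{t-1}n).$$
We abort after ten times this bound. If no improvement has been found, we report that $C$ is $k$-optimal.

Suppose that $C$ is not $k$-optimal. Let $B$ be a critical set, and let $U$ be the set of its out-neighbors in $D$. The sets $h(B)$ and $h(U)$ intersect with probability at most $t^2d/q=1/4$. If they are disjoint, then each trial independently has $B\subseteq X$ with probability at least $\lambda^{-t}$. In such a trial, Lemma 9 finds an improving set. Including the probability of aborting, the algorithm fails with probability at most $1/4+e^{-2}+1/10<1/2$. □

If all of $G$ has a $d$-orientation, then $m\le dn$ and the term $m$ can be dropped. For $\Delta\ge3$ and $d=\lceil\Delta/2\rceil$, the resulting bound is at most the single-step bound of Katzmann and Komusiewicz.

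## Conclusion

For fixed $k$ and bounded degeneracy, a $k$-optimal vertex cover can be computed in near-linear time and maintained under edge updates in polylogarithmic amortized time. This holds although recognizing such a cover is W[1]-hard.

Several questions remain. We do not know whether the logarithmic factors in Theorem 7 can be removed, or whether Theorem 10 can be derandomized in linear time. The algorithm SETTLE stores tokens for all members of the covering family, so its space bound is exponential in $k$. A near-linear-time algorithm with polynomial space would be of interest. Finally, our results are worst-case bounds with large hidden constants, and we have not evaluated the algorithms experimentally.
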